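# Optimal Region Search with Non-Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal region search with submodular maximization (ORS-SM) asks for a connected subgraph of an undirected network that maximizes a submodular score within a budget on edge costs. Known guarantees require the score to be monotone. We ask whether this requirement is necessary, and show that the answer depends on whether the region has a prescribed root. For ORS-SM, which has no root, we give a randomized polynomial-time algorithm for every non-negative submodular score given by a value oracle. It respects the budget and has expected approximation ratio $\log^{O(1)}n$ on $n$ nodes, with a large exponent. With a prescribed root, polynomially many value queries cannot beat the ratio $\Omega(\sqrt n/\log^2 n)$, even on outerplanar networks and with any constant violation of the budget.

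## 1 Introduction

Chen *et al.* [2020] introduced ORS-SM to find diverse or influential regions of arbitrary shape. Their algorithm AppORS has ratio $O(\sqrt{\Delta/b_{min}})$, where $\Delta$ is the budget and $b_{min}$ is the least edge cost. It selects valuable locations and then connects them. Their definition asks only for submodularity, but their analysis also needs monotonicity, since the connecting nodes must not lower the score.

Both of their applications are monotone, but other natural scores are not. Suppose that a transit operator scores a region by the number of trips that start inside it and end outside it. Take a star with one trip from each leaf to the centre. Any $k$ leaves score $k$, and connecting them lowers the score to zero. Another non-monotone score is the mutual information between the sensors in a region and those outside it.

For such scores, an algorithm must pay both to reach good nodes and to avoid bad ones. Returning the best single node gives ratio $\min\{n,\Delta/b_{min}+1\}$, and we know of no substantially better guarantee.

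Chen *et al.* also point out that their problem has no root, unlike the routing problem of Zhang and Vorobeychik [2016]. For monotone scores this hardly matters, because a path to the root can always be added with extra budget. We show that without monotonicity it is decisive. Our contributions are as follows.

1. ORS-SM has a polylogarithmic approximation for every non-negative submodular score (Theorem 2).
2. With a prescribed root and budget $\beta\Delta$, every algorithm making polynomially many queries has ratio $\Omega(\sqrt n/(\beta^2\log^2n))$ (Theorem 1).

The main tool is Lemma 5. It shows that value per unit cost can be approximated when insertions and deletions both have prices, provided that the output may be far larger than the budget. Without a root, such an output can be cut into feasible regions.

## 2 Related Work

For monotone scores, square-root ratios were obtained by Kuo *et al.* [2014], Chen *et al.* [2020] and D'Angelo *et al.* [2022]. Cervenjak *et al.* [2026] reach any fixed power of the optimal radius for unit costs. Building on Hajiaghayi and Yun [2026], Belgi and Nutov [2026] give a logarithmic approximation for monotone submodular orienteering. Doubling a tree into a walk transfers this to monotone ORS-SM, and to its rooted version with budget $2\Delta$. For monotone scores their ratio is better than ours.

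Hajiaghayi *et al.* [2015] pose non-monotone connected maximization without a budget, and give polylogarithmic ratios for cut functions.

We use several known ideas. Cutting a tree into feasible pieces follows Kuo *et al.* and Chen *et al.* Our forest search is related to recursive greedy on trees [Chekuri *et al.*, 2006] and to density thresholds [Badanidiyuru and Vondrák, 2014]. Local search [Feige *et al.*, 2011], keeping several disjoint solutions [Gupta *et al.*, 2010; Han *et al.*, 2020] and bounds on random sets [Buchbinder *et al.*, 2014] are standard for non-monotone functions. Our hard instance is a polynomial-size version of the directed-cut symmetry gap of Vondrák [2013].

## 3 Problem Formulation

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and edge costs $b(e)\ge0$. Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, with a value oracle for all subsets.

**Definition 1. Region.** *A region is a nonempty connected subgraph. It is feasible if its edge costs sum to at most $\Delta>0$. Its score is $f$ of the set of all its nodes.*

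**Definition 2. ORS-SM.** *Find a feasible region of maximum score. In Rooted ORS-SM, the region must also contain a given node.*

We write $g(A\mid S)=g(A\cup S)-g(S)$ and $x^+=\max\{x,0\}$. The notation $x\lesssim y$ means $x\le C(\log n)^Cy$ for an absolute constant $C$. Every non-negative submodular $g$ satisfies
$$g(X\cup Y),\ g(X\cap Y)\ \le\ g(X)+g(Y).\tag{1}$$
In particular, $M=\max_v f(\{v\})$ satisfies $f(\emptyset)\le2M$ and $\max f\le nM$.

**Theorem 1.** *Let $\beta\ge1$. Suppose that a randomized algorithm for Rooted ORS-SM makes polynomially many queries and returns a rooted region of cost at most $\beta\Delta$. Its ratio against the optimum for budget $\Delta$ is $\Omega(\sqrt n/(\beta^2\log^2n))$, even on outerplanar graphs with $\Delta/b_{min}=\Theta(n)$.*

*Proof.* 1) *The graph.* Let $D\ge96$, $\lambda=\lceil\log^2D\rceil$, $N=D\lambda$ and $m=DN$. Take a path $v_0,\dots,v_m$ with root $v_0$ and edges of cost $D$. Join a new node $u_i$ to $v_{i-1}$ and $v_i$ by unit edges. Attach $m$ leaves to $v_m$ by edges of cost $D$, and set $\Delta=4m$.

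Divide the leaves into $N$ groups of size $D$, and divide the $u_i$ in the same way. Independently choose one uniformly random *hidden* member of each group.

2) *The score.* Suppose that $S$ contains $x$ leaves, of which $x^*$ are hidden, and omits $z$ of the $u_i$, of which $z^*$ are hidden. Put
$$p=\tfrac{12}{N}\left(\tfrac xD+\min\{x,\lambda\}\right),\quad q=\tfrac{12}{N}\left(\tfrac zD+\min\{z,\lambda\}\right),\quad s=\tfrac{x^*}N,\quad t=\tfrac{z^*}N.$$
Let $\varphi(r)$ equal $1-r$ on $[0,\frac12]$, equal $\frac12(\frac32-r)^2$ on $[\frac12,\frac32]$, and vanish afterwards. Put $\psi(p,s)=p\varphi(s/p)$ and $\eta(p)=p\ln(200/p)$, both zero at $p=0$. Define
$$f(S)=H(p,s,q,t)=(p-s)(q-t)-\psi(p,s)\psi(q,t)+2D\big(q\eta(p)+p\eta(q)\big).$$

Consider $0<p,q\le27$, $0\le s\le Dp$ and $0\le t\le Dq$. There $0\le\psi(p,s)\le p$, $\psi_p\in[0,1]$, $\psi_s\in[-1,0]$ and $\eta'\ge1$. The gradient of $H$ is locally Lipschitz. For $\sigma,\tau\in[0,D]$ we have three bounds.

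- $H_p\ge 2Dq-t\ge0$.
- With $r=s/p$, the second derivative along $(1,\sigma)$ and $(1,\tau)$ in the $(p,s)$-plane is
$$-\frac{\psi(q,t)\varphi''(r)(\sigma-r)(\tau-r)+2Dq}{p}\le\frac{(3/2-2)Dq}{p}\le0.$$
- The mixed derivative along $(1,\sigma)$ in $(p,s)$ and $(1,\tau)$ in $(q,t)$ is at least $(1-\sigma)(1-\tau)-(1+\sigma\tau)+4D\ge0$.

Adding a leaf moves $(p,s)$ in such a direction, and the increments of $p$ do not increase with $x$. So the first two bounds give submodularity on pairs of leaves. By symmetry they give it on pairs of the $u_i$. The third bound gives it on mixed pairs. It also gives $f\ge0$, because $H$ vanishes when $p=s=0$ or $q=t=0$.

3) *The gap.* Take the region that omits exactly the hidden $u_i$ and contains exactly the hidden leaves. It can be connected at cost at most $2m+2ND=\Delta$, and it scores at least $(1-24/D)^2\ge1/2$.

Call $S$ *typical* if $s\le p/2$ and $t\le q/2$. Then $f(S)$ equals $f_0(S)=2D(q\eta(p)+p\eta(q))$, which does not depend on the hidden nodes. The condition $s\le p/2$ always holds if $x\le\lambda$. Otherwise, by a Chernoff bound, it fails with probability at most $2^{-6\lambda}$. The same holds for $t$.

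Fix the algorithm's coins and run it on $f_0$. With probability $1-n^{-\omega(1)}$, its queries and output are all typical, so its run on $f$ is identical. An output without leaves scores zero. An output with a leaf pays $D$ for every leaf and for every omitted $u_i$. Then $x,z\le4\beta N$, so $p,q\le60\beta/D$ and $f_0=O(\beta^2\log D/D)$. Since $f$ is polynomially bounded and $D=\Theta(\sqrt n/\log n)$, the theorem follows. ■

## 4 Searching at a Price

Our analysis will find a few low-scoring supersets of the optimum whose intersection is the optimum, and then apply (1). The first lemma allows these supersets to be random and imperfect.

**Lemma 1.** *Let a random set $W$ contain each element of $P$ with probability at least $\alpha$, and each element of $N$ with probability at most $\alpha'$, where $0\le\alpha'<\alpha\le1$. Then some $W'\supseteq P$ disjoint from $N$ has $f(W')\le\mathbb E f(W)/(\alpha-\alpha')$.*

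*Proof.* Convexity of the Lovász extension [Lovász, 1983] gives $\mathbb Ef(W)\ge\int_0^1f(\{v:\Pr[v\in W]\ge\theta\})\,d\theta$. Restrict the integral to $(\alpha',\alpha]$. ■

In this section we replace the budget by a price $\varepsilon$ per unit cost.

**Definition 3. Solver.** *A family on a ground set is a collection of states. A state $O$ has a set, also written $O$, a cost $c(O)$, and a forbidden set disjoint from $O$. A cover of $O$ is a superset that avoids the forbidden set.*

*A solver takes a non-negative submodular $g$ and a price $\varepsilon>0$. It returns a state $Y$ such that, for a known $\rho\lesssim1$,*

- *$\varepsilon c(Y)\le\rho g(Y)$, and*
- *every state $O$ has a cover $W$ with $g(W)\le\rho(g(Y)+\varepsilon c(O))$.*

*The solver is exact if one can always take $W=O$.*

### 4.1 Searching a Forest

An *item forest* is a rooted forest of depth $h\lesssim1$ with polynomially many items. Roots have depth 1. Each item has a cost in $[1,n^{O(1)}]$ and a possibly empty set, and these sets are disjoint. A *selection* is a set of items closed under taking parents. We evaluate $g$ on the union of their sets.

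**Lemma 2.** *List the items with parents first, and let $s(\sigma)=g(\sigma\mid\text{earlier items})^+$. We can find a selection $Z$ with $g(Z)\ge\sum_\sigma s(\sigma)/(4h+2)$.*

*Proof.* Let $\Phi=\sum s(\sigma)$. Let $t(\sigma)$ be the sum of $s$ over $\sigma$ and its descendants, so that $\sum t(\sigma)\le h\Phi$.

Scan the list, considering the roots and the children of kept items. Keep $\sigma$ if its marginal over the kept items is at least $-t(\sigma)/2h$, and reject it otherwise. By submodularity, a kept item has marginal at least $s(\sigma)-t(\sigma)/2h$.

Adding all rejected items to the final set $Z$ would lower its value by at least $\sum_{\text{rejected}}t(\sigma)/2h$. As $g\ge0$, this sum is at most $g(Z)$. Hence $g(Z)\ge\Phi-2h\,g(Z)-\Phi/2$. ■

Now let some leaves be *slots*, each with its own family on its set. A *composite state* consists of a selection and a state for each selected slot. That state replaces the slot's set, and its cost is added. We forbid the forbidden sets of these states, and the whole set of every unselected slot.

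**Lemma 3.** *If the slots have solvers with a common factor $\rho\lesssim1$, then the composite family has a solver.*

*Proof.* 1) *The search.* We keep a stack of items, each with a score $s$. A slot may carry a *payload*, which is one of its states with a colour in $\{1,2,3\}$. Let $S^k$ be the union of the ordinary items and the colour-$k$ payloads on the stack.

An ordinary item gets score $\sum_k g(\sigma\mid S^k)^+$. For a slot $\sigma$, use submodular minimization to compute
$$\nu_{\sigma k}=-\min_{X\subseteq\sigma}g(X\mid S^k),\qquad g_{\sigma k}=g(\cdot\mid S^k)+\nu_{\sigma k}\ge0.$$
Let $Y_k$ be the slot solver's output for $g_{\sigma k}$ and $\varepsilon$. Among the colours with $g(Y_k\mid S^k)\ge\nu_{\sigma k}$, choose one with the largest marginal. The payload is this $Y_k$, and the score is its marginal. If no colour qualifies, there is no payload and the score is zero. Thus
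$$g_{\sigma k}(Y_k)\le s(\sigma)+2\nu_{\sigma k}\ \text{ for all }k,\qquad \varepsilon c(\text{payload})\le2\rho s(\sigma).\tag{2}$$
Run Algorithm 1 on each root.

> **Algorithm 1:** Visit($\sigma$), for $\sigma$ of depth $d$
> 1. Compute the score of $\sigma$ and push it.
> 2. Visit each child of $\sigma$.
> 3. Let $A$ consist of $\sigma$ and all items above it on the stack.
> 4. If $\varepsilon c(A)>(h+1-d)s(A)$, pop $A$. Here $c$ counts item costs only.

The final stack $\mathcal A$ is a selection with $\varepsilon c(\mathcal A)\le hs(\mathcal A)$. Some colour accounts for a third of its score. Apply Lemma 2 to the ordinary items of $\mathcal A$ and its payloads of that colour. Let $Y$ be the better of the result and the empty state. Then $g(\emptyset)+s(\mathcal A)\lesssim g(Y)$, and (2) gives $\varepsilon c(Y)\lesssim g(Y)$.

2) *Discarded items.* Fix a composite state $O$. Let $\mathcal W$ consist of $\mathcal A$ and the sets popped at items of $O$. It contains every item of $O$.

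If $A$ is popped at $\sigma$, the children remaining in $A$ passed their tests. So
$$(h+1-d)s(A)<\varepsilon c(A)\le\varepsilon c(\sigma)+(h-d)s(A).$$
Thus $s(A)<\varepsilon c(\sigma)$, and $s(\mathcal W)\le s(\mathcal A)+\varepsilon c(O)$.

When $\tau\in\mathcal W$ is pushed, everything below it also lies in $\mathcal W$. Indeed, suppose that such an item is later popped at $\sigma$. Then $\tau$ is popped at $\sigma$ or at a descendant of $\sigma$. That item lies in $O$, so $\sigma$ does too.

3) *The cover.* Fix $k$. Call a slot of $O$ *free* if it has no payload of colour $k$, and choose a subset $X_\sigma$ of each free slot. Let $W^k$ be the union of the $X_\sigma$ with the ordinary items and colour-$k$ payloads of $\mathcal W$.

Add these disjoint sets in push order. Each is added to a superset of the $S^k$ used to score it, so
$$0\le g(W^k)\le g(\emptyset)+s(\mathcal W)+\sum_{\sigma\text{ free}}\big(g_{\sigma k}(X_\sigma)-\nu_{\sigma k}\big).$$
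Taking minimizers for the $X_\sigma$ gives $\sum_{\text{free}}\nu_{\sigma k}\le g(\emptyset)+s(\mathcal W)$. Now take the covers of $O$'s slot states that the solvers guarantee. By (2), $g(W^k)\lesssim g(Y)+\varepsilon c(O)$.

Each slot of $O$ is free for at least two colours. Every other slot meets at most one $W^k$. So the elements lying in at least two of the $W^k$ form a cover of $O$, and (1) bounds its value. ■

**Lemma 4.** *The selections of an item forest have an exact solver.*

*Proof.* Lemma 3 without slots gives a solver with nothing forbidden. For a depth $d$, merge each depth-$d$ item $\sigma$ with its descendants into a slot. Its states are the selections of this subtree that contain $\sigma$. The solver just obtained, applied to $g(\sigma\cup\cdot)$ on the descendants, serves for this slot.

Apply Lemma 3 for each $d$, and return the most valuable output. For a selection $O$, the cover $W_d$ contains $O$ and avoids the depth-$d$ items outside $O$. So $O=\bigcap_dW_d$, and (1) applies. ■

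### 4.2 Paying for Insertions and Deletions

Deleting nodes raises the marginal values of insertions, and conversely. A profitable pair of changes may therefore be invisible when each is tried alone. The next lemma handles this interaction.

**Lemma 5.** *Let $F(A;D)\ge0$ be defined on sets of items from two item forests. Suppose that $F$ is submodular in each argument, and that marginals in one argument do not decrease when the other grows. Given $\varepsilon>0$, we can find selections $A,D$ with $\varepsilon(c(A)+c(D))\le F(A;D)$ such that all selections $A^*,D^*$ satisfy*
$$F(A^*;D^*)\lesssim F(A;D)+\varepsilon\big(c(A^*)+c(D^*)\big).$$

*Proof.* We write the two arguments in either order, and put $F(X\mid W;W')=F(X\cup W;W')-F(W;W')$. Let $h$ bound both depths, let $C\ge2$ bound the total item cost, and let $\rho$ be the factor in Lemma 4. Set $t=\lceil\log_2C\rceil+1$ and $\mu=(32h+16)t\varepsilon$.

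1) *An alternating chain.* We construct selections $W_0,\dots,W_t$, taken alternately from the two forests. Here $W_0$ is the whole first forest, and $W_i\supseteq W_{i+2}$. For every $i\ge1$ and every selection $X$ on the side of $W_i$, they will satisfy
$$F(X\mid W_i;\emptyset)\ge-\mu c(X),\qquad F(X\mid W_i;W_{i-1})\le2\rho^2\mu c(X).\tag{3}$$

A submodular function $P$ on selections extends to all item sets as $P(\bar X)+K|\bar X\setminus X|$. Here $\bar X$ is the closure under parents, and $K$ bounds the range of $P$ [Schrijver, 2003, Section 49.3]. The extension is submodular, and it is non-negative if $P$ is. We can thus minimize over selections and apply Lemma 4 to such functions.

Start with $W_i=\emptyset$ for $i\ge1$. A *move at level $i$* adds a selection $X$ to $W_i,W_{i-2},\dots$. We make two kinds of moves.

- If some $X$ violates the first inequality in (3), make a *negative* move with $X$.
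- Otherwise $F(X\mid W_i;W_{i-1})+\mu c(X)$ is non-negative on selections. Apply Lemma 4 to it at price $2\rho\mu$. A nonempty output $X$ has $F(X\mid W_i;W_{i-1})\ge\mu c(X)$, and we make a *positive* move with it. An empty output certifies the second inequality in (3).

Every move enlarges some $W_i$, so the process ends with (3) holding at all levels.

2) *The output.* For $i\ge1$, order the items of $W_i$ by insertion, with parents first. Let $\Phi_i$ be the sum of the positive parts of their successive marginals, measured against the final $W_{i-1}$. Lemma 2 gives $W_i'\subseteq W_i$ with $F(W_i';W_{i-1})\ge\Phi_i/(4h+2)$.

The *candidates* are the pairs $(W_i',W_{i-1})$, $(W_{t-1},W_t)$ and $(\emptyset,\emptyset)$, together with the outputs of Lemma 4 for $F(\cdot;\emptyset)$ and $F(\emptyset;\cdot)$ at price $\rho\varepsilon$. Return the most valuable candidate whose value is at least $\varepsilon$ times its cost. Call its value $v$. Every candidate then has value at most $v$ plus $\varepsilon$ times its cost.

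3) *The chain shrinks.* The set $W_{i-1}$ only grows, so the positive moves at level $i$ cost at most $\Phi_i/\mu$ in total.

Measured against $\emptyset$, the positive marginals along $W_i$ sum to at most $\Phi_i$. As $F\ge0$, the negative ones total at most $\Phi_i+F(\emptyset;\emptyset)$ in absolute value. So the negative moves at level $i$ cost at most $(\Phi_i+v)/\mu$.

Put $x_i=\max_{j\ge i}c(W_j)$. Only moves at levels $j\ge i$ contribute to $W_i$, and for these levels $\Phi_j\le(4h+2)(v+2\varepsilon x_{i-1})$. Therefore
$$x_i\le\frac t\mu\Big((8h+5)v+(16h+8)\varepsilon x_{i-1}\Big)\le\frac{x_{i-1}}2+\frac v\varepsilon.$$
Hence $x_{t-1}\le1+2v/\varepsilon$, and $F(W_{t-1};W_t)\le5v+2\varepsilon$.

4) *The comparison.* Let $c^*=c(A^*)+c(D^*)$. The case $c^*=0$ is trivial, so assume $c^*\ge1$. Let $X_i$ be whichever of $A^*,D^*$ lies on the side of $W_i$. Put
$$\delta_i=F(X_i\mid W_i;\,W_{i+1}\cup X_{i+1}).$$
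Then $\delta_0=0$. Using $W_{i+2}\subseteq W_i$, and then exchanging the order of two additions, we get
$$\begin{aligned}\delta_{i+1}&\le F(X_{i+1}\mid W_{i+1};\,W_i\cup X_i)\\&=\delta_i+F(X_{i+1}\mid W_{i+1};W_i)-F(X_i\mid W_i;W_{i+1})\\&\le\delta_i+(2\rho^2+1)\mu c^*,\end{aligned}$$
where the last step uses (3). Consequently,
$$F(W_{t-1}\cup X_{t-1};W_t\cup X_t)=\delta_{t-1}+F(X_t\mid W_t;W_{t-1})+F(W_{t-1};W_t)\lesssim v+\varepsilon c^*.$$
The left side is $F(A';D')$ for some $A'\supseteq A^*$ and $D'\supseteq D^*$. Increasing marginals and non-negativity give
$$F(A^*;D^*)\le F(A';D^*)+F(A^*;\emptyset)\le F(A';D')+F(\emptyset;D^*)+F(A^*;\emptyset).$$
The two candidates from Lemma 4 bound the last two terms. ■

### 4.3 Searching a Row

A *row* consists of $m\le n$ disjoint parts $G_1,\dots,G_m$, each with a core $K_i\subseteq G_i$ and polynomially many *modes*. A mode has a base contained in $K_i$, a toll, and an item forest on $G_i\setminus K_i$. A state of the part is a base together with a selection from that mode's forest. Its cost is the toll plus the cost of the selection. We require the following.

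- Every part has a *closed* mode, with base $K_i$ and toll 0.
- If a part has other modes, they share a toll $\lambda_i\in[1,n^{O(1)}]$. They include a *null* mode, whose base and forest are empty.
- Adding $K_i$ to any state gives a closed state of no greater cost.

A state of the row chooses a state in every part, and the costs add. In each non-closed part, everything outside the state is forbidden.

**Lemma 6.** *Every row has a solver.*

*Proof.* Given a state $Y$ and a set $J$ of parts, consider the largest loss in $g$ caused by insertions within $J$, and the largest loss caused by deletions within $J$. Let $\nu(J)$ be their sum. By submodularity, no change within $J$ loses more than $\nu(J)$. Losses from disjoint insertions are superadditive, and so are losses from disjoint deletions. Since $g\ge0$,
$$\sum_J\nu(J)\le2g(Y)\quad\text{for pairwise disjoint sets }J.\tag{4}$$

1) *Local search.* Fix a balanced binary tree on the parts, and start from the bare cores. Accept any of the following trials that raises $g(Y)-\varepsilon c(Y)$ by more than $\varepsilon/m$.

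*Single trials.* For a part $i$, let $g_i(X)=g((Y\setminus G_i)\cup X)-g(Y)+\nu(i)\ge0$. For each mode, apply Lemma 4 to $g_i(\text{base}\cup\cdot)$ at price $2\rho\varepsilon$. Try the resulting state in place of $Y_i$.

*Cross trials.* Let a tree node $J$ have children $I,I'$, in either order. The insertion forest has, for each $i\in I$, a root with set $K_i\setminus Y$ and cost 1. Below it is the closed forest of part $i$, with $Y$ removed from its sets. The deletion forest has an item with set $Y_i$ and cost $\lambda_i$ for each $i\in I'$ that has a null mode. Put
$$\Phi(A,D)=g((Y\cup A)\setminus D)-g(Y).$$
Apply Lemma 5 to $\Phi+\nu(J)$ at price $2\varepsilon$. Try the resulting change, which closes some parts and nulls others. It raises the cost by at most $c(A)+c(D)$.

At termination, $\varepsilon c(Y)\le g(Y)$, and $g(Y)$ is at least the initial value. It remains to consider a state $O$ with $c(O)\ge1$. Define
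$$e(J)=\nu(J)+\sum_{i\in J}\big(\nu(i)+\varepsilon c(O_i)+\varepsilon c(Y_i)+\varepsilon/m\big).$$
By (4), the sum of $e(J)$ over all tree nodes is $\lesssim g(Y)+\varepsilon c(O)$.

Put $A_i=O_i\setminus Y_i$. Put $D_i=\emptyset$ if $O_i$ is closed, and $D_i=Y_i\setminus O_i$ otherwise. Write $A_J,D_J$ for the unions over $J$. Making all these changes turns $Y$ into a cover of $O$. So it suffices to bound $\Phi(A_J,D_J)$ at the root of the tree.

2) *Single parts.* Suppose that a single trial with toll $\lambda$ returns $g_i$-value $v$. Its selection costs at most $v/2\varepsilon$. The trial was rejected, so $v-\nu(i)\le\varepsilon\lambda+v/2+\varepsilon/m$. Applied to the mode of $O_i$, Lemma 4 now gives $g_i(O_i)\lesssim e(i)$.

Also $g_i(Y_i)=\nu(i)$. Applying (1) to $Y_i\cup O_i$ and $Y_i\cap O_i$ gives
$$\Phi(A_i,D_i),\ \Phi(A_i,\emptyset),\ \Phi(\emptyset,D_i)\lesssim e(i).\tag{5}$$

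3) *Siblings.* In the same way, a rejected cross trial has shifted value at most $2\nu(J)+2\varepsilon/m$. There are selections $\bar A\supseteq A_I$ and $\bar D\supseteq D_{I'}$ of total cost at most $\sum_{i\in J}(2c(O_i)+c(Y_i))$. Here a unit-cost root is needed only when $Y_i\ne O_i$, and then one of these two states costs at least 1.

Lemma 5 gives $\Phi(\bar A,\bar D)\lesssim e(J)$. By submodularity,
$$\Phi(A_I,D_{I'})\le\Phi(\bar A,\bar D)+\Phi(A_I,\emptyset)+\Phi(\emptyset,D_{I'})-\Phi(\bar A,\emptyset)-\Phi(\emptyset,\bar D)\lesssim e(J).$$
The second and third terms are bounded by summing (5) over the parts. Each of the last two contributes at most $\nu(J)$.

4) *Summation.* Split the deletions by submodularity, and then split the insertions. This gives
$$\Phi(A_J,D_J)\le\Phi(A_I,D_I)+\Phi(A_{I'},D_{I'})+\Phi(A_I,D_{I'})+\Phi(A_{I'},D_I)+3\nu(J).$$
Unrolling this inequality bounds the value at the root by $\lesssim\sum_Je(J)$. ■

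## 5 Approximation Algorithm GenORS

We now reduce the network to forests whose slots are rows. Discard the edges of cost above $\Delta$, and treat each component separately. Let $\ell_0(e)=1+nb(e)/\Delta$.

We use low-stretch spanning trees [Abraham and Neiman, 2019]. In a connected graph with positive lengths, one can sample in polynomial time a spanning tree in which the expected distance between the ends of each edge is $O(\log n\log\log n)$ times its length.

Sample such a tree $B$ for $\ell_0$. From now on, *length* means
$$\ell(xy)=\max\{\ell_0(xy),d_B(x,y)\}.$$
Let $O$ be an optimal region, which we may take to be a tree. Since $\ell_0(O)\le2n$, we have $\ell(O)\lesssim n$ with probability at least $1/2$. We condition on a tree $B$ with this property, and root it at a node $r\in O$.

### 5.1 Segments and Cells

Give each node the length of its parent edge as its cost, and give the root cost 1. Decompose $B$ into heavy paths [Sleator and Tarjan, 1983]. On each path, group the nodes by the integer part of $\log_2$ of the cumulative cost from the top. We call the groups *segments*.

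The segments form an item forest of depth $O(\log^2n)$, whose root is $\{r\}$. Completing a rooted subtree to whole segments at most doubles its cost. Let $T$ be the completion of the smallest subtree of $B$ containing the nodes of $O$. Its cost is $\lesssim n$.

Consider a segment $Q$ of depth $j\ge2$, and let $q_0$ be the parent of its top node.

- A *branch* is the subtree of $B$ at a node outside $Q$ whose parent lies in $Q$.
- For an interval $I\subseteq Q$, the set $\mathrm{col}(I)$ consists of $I$ and the branches attached to it.
- A *link* is a path in $G$ between two nodes of $Q\cup\{q_0\}$, whose interior avoids $Q$ and meets at most one other depth-$j$ segment. It *covers* the nodes of $Q$ strictly between its ends. Shortest links can be found by trying each other segment.
- If $Q\subseteq T$, a *gap* is a maximal interval of $Q$ disjoint from $O$.

Let $w(I)$ be the total length of the edges of $O\cup T$ with an end in $\mathrm{col}(I)$. For disjoint intervals at depth $j$,
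$$\sum_I w(I)\le2\ell(O)+2\ell(T)\lesssim n.\tag{6}$$

A *layout* specifies disjoint intervals, called *cells*, on the depth-$j$ segments. There are three kinds.

- An *upward layout* has parameters $s$ and $\Lambda$, where $\Lambda$ is a power of two. Cut each segment from the top into blocks of $2^s$ nodes, with the last possibly shorter. In a block $I$, a link is *eligible* if its length is at most $\Lambda$ and its lower end is in $I$. Scan $I$ downward. At a node that is in no cell and is covered by an eligible link, choose such a link whose lower end is lowest. Form a cell from this node to just above that end. Its toll is the length of the chosen link.
- A *downward layout* uses the same blocks and the mirror-image rule.
- In the *tail layout*, each segment is one cell, with no link and toll 1.

There are $O(\log^4n)$ layouts in all, and they do not depend on $O$.

**Lemma 7.** *For each $j$, the union of the depth-$j$ gaps is the union of $O(\log^2n)$ batches. A batch is a collection of subintervals of gaps that lie in distinct cells of one layout, where these cells have total toll $\lesssim n$.*

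*Proof.* The gaps that contain the last node of their segment form one batch for the tail layout. Consider the other gaps.

Let $I\subseteq Q$ be a block, and let $o\in O\cap I$. Follow $O$ from $o$ towards $r$ until an edge $xy$ leaves $\mathrm{col}(I)$. Continue in $B$ from $y$ to $Q$ if $y\in\mathrm{col}(Q)$, and to $q_0$ otherwise. The continuation has length at most $d_B(x,y)\le\ell(xy)$. So the whole path has length at most $2w(I)$. It avoids the gaps of $Q$, meets at most one other depth-$j$ segment, and ends either above or below $I$.

Call a gap $u\subseteq I$ *good in $I$* if such a path starts below $u$ and ends above $I$, or starts above $u$ and ends below $I$. That path contains a link covering $u$. The link has its lower end in $I$ in the first case, and its upper end in $I$ in the second.

Any two gaps in $I$ have a node of $O$ between them, and its path makes one of them good. So at most one gap contained in $I$ is not good. When $I=Q$, every path ends above, and all the gaps under consideration are good.

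Assign each gap to the block of least $s$ in which it is good. A block receives at most three gaps: one from each half, and one that crosses between the halves. Group the gaps by $s$, by direction, and by the least power of two $\Lambda\ge2w(I)$. Split each group into three, so that each block contributes at most one gap to each.

In the corresponding layout, the gap is covered by one eligible link. By the greedy rule, it lies in at most two cells, each of toll at most $4w(I)$. Its intersections with these cells go into the batch. The toll bound follows from (6). ■

### 5.2 The Search Space

Fix a layout. Switch each depth-$j$ segment and each cell *on* independently with probability $1/8$. A cell is *active* if

- it and its segment are on,
- neither end of its link lies in a cell that is on, and
- the other segment met by its link, if any, is off.

For a cell $J\subseteq Q$, a node outside $\mathrm{col}(J)$ is *unsafe* in two cases. Either it lies in $\mathrm{col}(J')$ for a cell $J'\subseteq Q$ that is on, or it lies in $\mathrm{col}(Q')$ for another depth-$j$ segment $Q'$ that is on. The other nodes outside $\mathrm{col}(J)$ are *safe*.

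We make $\mathrm{col}(Q)$ a row. Each active cell $J$ gives a part $\mathrm{col}(J)$ with core $J$. Each remaining node $q\in Q$ gives a part $\mathrm{col}(q)$ with core $\{q\}$ and only the closed mode. The closed forest of a part consists of the segments in its branches.

An active cell also has a null mode and the following *open* modes, all with the cell's toll. Choose an interval $u\subseteq J$, which must be a suffix in the tail layout.

1. Take the graph induced on $\mathrm{col}(J)\setminus u$, together with its edges to safe nodes. Merge $J\setminus u$ and the safe nodes into a sink.
2. Sample $2\lceil\log_2n\rceil$ independent low-stretch trees of the sink's component, rooted at the sink. Each tree gives one mode with base $J\setminus u$.
3. The forest of this mode contains the segments of the sampled tree as *dummy items*, which keep their costs but have empty sets. A branch attached to $u$ is hung below the dummy item containing its top node, and is omitted if there is none. The branches attached to $J\setminus u$ are separate trees of the forest. All branches keep their segments from $B$.

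We call $u$ the *hole* of the mode. The hole of the null mode is $J$. The three requirements on a row hold by construction.

The *search space* is the composite family in which the segments of depth less than $j$ are ordinary items. Each depth-$j$ segment $Q$ is a slot, with the cost of $Q$ and the row on $\mathrm{col}(Q)$. By Lemmas 3 and 6, the search space has a solver.

**Lemma 8.** *For every nonempty state $Y$, we can find connected subgraphs $X,R$, each of length at most $2c(Y)$, whose node sets intersect in $Y$.*

*Proof.* Let $X$ consist of the selected segments of $B$, including the whole segment of each selected slot. It is a subtree of $B$, and $Y$ is $X$ without the holes.

To form $R$, take $Y$ with the edges of $B$ inside it. Add the links of the cells with holes, and the edges represented by the selected dummy items. If a dummy edge $xy$ ends at a safe node $y$, continue in $B$ from $y$ to $Q$ or $q_0$, as in Lemma 7. This adds length at most $\ell(xy)$, so $R$ has length at most $2c(Y)$. By the definitions of active and safe, $R$ avoids every hole. Hence $X\cap R=Y$.

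The holes split each path $Q\cup\{q_0\}$ into pieces. In an upward layout, the link of each hole joins the piece just below it to a higher piece. In a downward layout, it joins the piece just above it to a lower piece. In the tail layout there is only one piece. So in every case all pieces are connected to $q_0$, and hence to $r$.

A selected branch is attached to a piece either directly or through dummy edges and their continuations. Thus $R$ is connected. ■

### 5.3 The Algorithm and Its Error Bound

A connected subgraph of length $L$ has edge cost at most $L\Delta/n$. Walk around a spanning tree of it, and group the visits by the integer part of the distance travelled, in units of $\Delta$ of edge cost. This covers its nodes by at most $1+2L/n$ feasible regions. We call this operation *cutting*.

> **Algorithm 2:** GenORS
> 1. Record every single node as a region, and sample $B$.
> 2. **for** each root $r$ and each layout **do**
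> 3. &emsp;Sample the switches and build the search space.
> 4. &emsp;**for** $\varepsilon=2^iM/n$, with $i=0,\dots,O(\log n)$, **do**
> 5. &emsp;&emsp;Run the solver on $f$ and $\varepsilon$ to get a state $Y$.
> 6. &emsp;&emsp;If $Y\ne\emptyset$, cut the subgraphs of Lemma 8 and record the regions.
> 7. **return** the best recorded region.

If $M=0$, then $f=0$ and any node is optimal.

**Theorem 2.** *For every undirected network and every non-negative submodular $f$, GenORS runs in polynomial time and returns a feasible region of expected score at least $f(O)/\log^{O(1)}n$.*

*Proof.* Feasibility is immediate, and Section 5.4 bounds the running time. Let $a$ be the returned score, so that $M\le a\le nM$.

1) *Cheap states have cheap covers.* By Lemma 8 and (1), each output in line 5 satisfies $f(Y)\lesssim a(1+c(Y)/n)$. It also satisfies $\varepsilon c(Y)\lesssim f(Y)$. So for some $1\le\kappa\lesssim1$,
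$$f(Y)\le\kappa a\Big(1+\frac{f(Y)}{\varepsilon n}\Big).$$
Some price that we try has $2\kappa a\le\varepsilon n\le4\kappa a$, and then $f(Y)\le2\kappa a$. By Definition 3, every state of cost $\lesssim n$ has a cover of score $\lesssim a$. This holds for every outcome of the sampling.

2) *A state for each batch.* Fix a batch from Lemma 7 and its layout. Let $u\subseteq J$ be an interval of the batch. For each branch at $u$ that meets $T$, fix a walk from its top through $T$ to a node of $O$ in that branch. Continue along $O$ towards $r$, until the walk reaches $J$ or leaves $\mathrm{col}(J)$. The walk avoids $u$. Call the branch *lost* if $J$ is active and the walk ends at an unsafe node.

Select the segments of $T$, except those in lost branches. Use the hole $u$ in each active cell of the batch, and the closed mode elsewhere.

In such a cell, the walks connect the tops of the remaining branches at $u$ to the sink, using total length at most $w(J)$. By Markov's inequality, each sampled tree connects them at dummy cost $\lesssim1+w(J)$ with probability at least $1/2$. So with probability at least $1-1/n$, every such cell has a suitable tree. By (6) and Lemma 7, we then have a state of cost $\lesssim n$. Let $W$ be its cover from step 1.

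If some cell has no suitable tree, put $W=O$. As $f(O)\le nM$, we obtain $\mathbb Ef(W)\lesssim\mathbb Ea$.

3) *Separation.* A branch is lost only if three specified switches are on. So each node of $O$ lies in $W$ with probability at least $1-8^{-3}$.

Each cell is active with probability at least $8^{-2}(1-3/8)=5\cdot8^{-3}$. So each node of the batch is absent from $W$ with at least this probability. The depth-$j$ segments outside $T$ are always absent.

Lemma 1 therefore gives a set $W'\supseteq O$ with $f(W')\le128\,\mathbb Ef(W)\lesssim\mathbb Ea$. It avoids the batch and the depth-$j$ segments outside $T$.

4) *Intersection.* Take these sets for all depths and all batches, including the tail batches even when they are empty. Every node outside $O$ lies in a gap or in a segment outside $T$. So these $O(\log^4n)$ sets intersect in exactly $O$, and (1) gives $f(O)\lesssim\mathbb Ea$. Removing the conditioning on $B$ costs a factor of two. ■

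### 5.4 Time Complexity

Submodular minimization takes polynomial time [Schrijver, 2003]. The search in Lemma 3 visits each item once and calls each slot solver three times. So Lemma 4 runs in polynomial time. Lemma 5 makes at most $t$ moves per item.

In Lemma 6, each accepted trial gains more than $\varepsilon/m$. When GenORS calls this solver, its function is at most $nM$ and $\varepsilon\ge M/n$. So at most $n^3$ trials are accepted, and each is found among polynomially many.

Every search space has a description of polynomial size, and the subroutines are nested to constant depth. Hence the total time is polynomial.

## 6 Conclusion

Monotonicity is not needed for a polylogarithmic approximation of ORS-SM. For general non-negative submodular scores, however, prescribing one node of the region forces a nearly square-root loss. Our algorithm establishes approximability only: the exponents of its ratio and running time are large, and we have not implemented it. It remains open whether the logarithmic ratio known for monotone scores can be reached, and whether the ratio can be made polylogarithmic in $\Delta/b_{min}$ alone.
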